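# A SHORT PROOF OF TIAN'S THEOREM ON GENERALIZED QUASI-VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

Tian's existence theorem concerns a lower semi-continuous, diagonally quasi-concave functional on weakly compact convex sets. It involves two correspondences with nonempty closed convex values, one continuous and one upper semi-continuous from the weak to the norm topology. We prove the theorem by one application of Fan's KKM lemma, with no selection theorem, partition of unity, approximation, or Kakutani-type theorem. The spaces need not be separable or complete, and the constraint sets need not be solid or finite dimensional. Tian's second theorem, on compact convex metrizable sets with open lower sections and contractible values, also receives a short proof, which still uses the Eilenberg-Montgomery theorem.

*Key words.* Quasi-variational inequality, existence, KKM lemma, diagonal quasi-concavity.

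**1. Introduction.** Given correspondences $K$ and $F$, a functional $\phi$, and a real number $\gamma$, consider the problem of finding $x^*$ and $y^*$ with

$$x^*\in K(x^*),\qquad y^*\in F(x^*),\qquad \sup_{z\in K(x^*)}\phi(x^*,y^*,z)\leqslant\gamma. \tag{1}$$

Many variational and quasi-variational inequalities have this form. Chan and Pang [3] and Yao [16] treated continuous finite dimensional cases through the Berge Maximum Theorem. Aubin [1] and Zhou and Chen [17] used the Hahn-Banach theorem. Their method adds separating functionals to $\phi$, so it needs (diagonal) concavity, since quasi-concavity is lost under addition. Tian [12], building on Tian and Zhou [13], reached the diagonally quasi-concave case by continuous selection. His main theorem [12, Theorem 1] is proved with two lemmas on correspondences with open graphs, a delicate selection theorem of Michael [9, Theorem 3.1‴], a check of that theorem's hypotheses on the domain and the values, and a Kakutani-type fixed point theorem.

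The theory of abstract economies offers other routes to results of this kind. One may enlarge the constraints to more regular correspondences, solve the enlarged problems, and pass to a limit (Tulcea [14], Tan and Yuan [11]). One may also glue local upper semi-continuous selections by a partition of unity and apply the Kakutani-Fan-Glicksberg theorem (He and Yannelis [7]; see the survey [8]). Both routes construct auxiliary correspondences, establish their regularity, and then invoke an existence theorem for such correspondences.

In this paper we write down one family of closed sets and apply Fan's lemma [6] to it. As in Aubin's method, we suppose that no point satisfying the inequality in (1) satisfies the two inclusions, and we separate each such point from its constraint set. We then combine the local separations by a union of closed sets instead of a sum of functions. The KKM property can be checked on each piece separately, so diagonal quasi-concavity is enough.

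Besides Aubin's argument, the closest antecedent is the majorization technique of Borglin and Keiding [2], developed by Yannelis and Prabhakar [15], in which local convex majorants are intersected along a closed cover. Formula (4) below is that device in KKM form. We use none of their theorems, and we do not know of an earlier proof of Tian's theorem by this direct argument. Our contribution is the proof. The removal of hypotheses is a by-product, for which we claim no priority.

**2. Notation and definitions.** A correspondence $G\colon X\to 2^Y$ between topological spaces is *upper semi-continuous* (u.s.c.) if $\{x: G(x)\subset O\}$ is open whenever $O\subset Y$ is open. It is *lower semi-continuous* (l.s.c.) if $\{x: G(x)\cap O\neq\varnothing\}$ is open for all such $O$, and *continuous* if it has both properties. It has *open lower sections* if each set $\{x: y\in G(x)\}$ is open. An extended real function $f$ is l.s.c. if each set $\{f>a\}$ is open. We write $\operatorname{co}B$ for the convex hull of $B$ and $\bar B$ for its closure.

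Let $X$ be convex. As in [12, 17], a functional $\phi\colon X\times Y\times X\to\mathbb R\cup\{\pm\infty\}$ is *$\gamma$-diagonally quasi-concave in $z$* if

$$\min_{k}\phi(x,y,z_k)\leqslant\gamma\quad\text{whenever } y\in Y,\ z_1,\dots,z_m\in X,\ x\in\operatorname{co}\{z_1,\dots,z_m\}. \tag{2}$$

We quote two classical results. Theorem 1 uses only the first, and Theorem 2 only the second.

LEMMA 1 (Fan [6, Lemma 1]). *Let $Z$ be a nonempty compact convex set in a Hausdorff topological vector space. For each $t\in Z$ let $A(t)$ be a closed subset of $Z$, and suppose that*

$$\operatorname{co}\{t_1,\dots,t_m\}\subset A(t_1)\cup\dots\cup A(t_m)$$

*for all $t_1,\dots,t_m\in Z$. Then $\bigcap_{t\in Z}A(t)\neq\varnothing$.*

This is the Knaster-Kuratowski-Mazurkiewicz lemma for a simplex combined with the finite intersection property.

LEMMA 2 (Eilenberg and Montgomery [5]). *Let $Z$ be a nonempty compact convex metrizable set in a locally convex Hausdorff space. If $T\colon Z\to 2^Z$ has a closed graph and nonempty contractible values, then $s\in T(s)$ for some $s\in Z$.*

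The theorem of [5] applies in this form because $Z$ is an absolute retract [4] and compact contractible sets are acyclic.

**3. Existence theorems for general functions.** In Theorem 1, each of two normed spaces carries a second Hausdorff vector topology $w$, weaker than its norm topology. The main example is the weak topology. We write $X_w$ and $Y_w$ for sets with the topology $w$, and $X$ and $Y$ for the same sets with the norm topology.

THEOREM 1. *Let $X$ and $Y$ be nonempty, convex, $w$-compact subsets of two normed spaces. Suppose that*

(i) *$K\colon X_w\to 2^X$ is continuous, with nonempty, convex, $w$-closed values;*

(ii) *$F\colon X_w\to 2^Y$ is u.s.c., with nonempty, convex, $w$-closed values;*

(iii) *$\phi\colon X_w\times Y_w\times X\to\mathbb R\cup\{\pm\infty\}$ is l.s.c. and $\gamma$-diagonally quasi-concave in $z$.*

*Then problem* (1) *has a solution.*

PROOF. Let $Z=X_w\times Y_w$. For $s=(x,y)\in Z$ put $\Gamma(s)=K(x)\times F(x)$, and let

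$$N=\{s\in Z:\ \phi(s,z)\leqslant\gamma\text{ for all }z\in K(x)\}.$$

The set $N$ is closed. Indeed, if $\phi(s_0,z_0)>\gamma$ with $z_0\in K(x_0)$, then $\phi(s,z)>\gamma$ for all $s$ near $s_0$ and all $z$ in some norm-open neighborhood of $z_0$ in $X$. Since $K$ is l.s.c., $K(x)$ meets that neighborhood for all $x$ near $x_0$.

Suppose that (1) has no solution, and let $s_0\in N$. Then $s_0$ lies outside the $w$-closed set $\Gamma(s_0)$, so $s_0+V$ misses $\Gamma(s_0)+V$ for some $w$-neighborhood $V$ of the origin. Choose a product $B\subset V$ of two open balls about the origin. The convex set $D=\Gamma(s_0)+B$ misses $s_0+V$, and by upper semi-continuity it contains $\Gamma(s)$ for all $s$ near $s_0$. Since $Z$ is regular, $s_0$ has an open neighborhood $U$ in $Z$ such that

$$\Gamma(s)\subset D\quad\text{and}\quad s\notin D\qquad\text{for all }s\in\bar U. \tag{3}$$

Cover the compact set $N$ by such neighborhoods $U_1,\dots,U_n$, with convex sets $D_1,\dots,D_n$, and let $C=Z\setminus\bigcup_jU_j$. For $t=(z,v)\in Z$ define the closed set

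$$A(t)=\{s\in C:\ \phi(s,z)\leqslant\gamma\}\ \cup\bigcup_{j:\ t\notin D_j}\bar U_j. \tag{4}$$

Let $s\in\operatorname{co}\{t_1,\dots,t_m\}$. If $s\in C$, then $s$ lies in some $A(t_k)$ by (2). Otherwise $s\in U_j$ for some $j$, so $s\notin D_j$. As $D_j$ is convex, some $t_k$ lies outside $D_j$, and again $s\in A(t_k)$. By Lemma 1, some $s^*=(x^*,y^*)$ belongs to every $A(t)$.

Fix $v\in F(x^*)$, take any $z\in K(x^*)$, and put $t=(z,v)\in\Gamma(s^*)$. By (3), $t\in D_j$ whenever $s^*\in\bar U_j$. Hence $s^*$ lies in the first set of (4), that is, $s^*\in C$ and $\phi(s^*,z)\leqslant\gamma$. As $z$ was an arbitrary point of the nonempty set $K(x^*)$, we obtain $s^*\in C\cap N$. But $C\cap N=\varnothing$, a contradiction. □

REMARK 1. Norm-closed convex sets are weakly closed, so Theorem 1 contains [12, Theorem 1]. That theorem assumes in addition that the spaces are separable Banach spaces and that each $K(x)$ is solid or finite dimensional. Theorem 1 also covers the other topologies mentioned before [12, Theorem 1], with closedness of the values understood in the topology concerned.

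REMARK 2. A tool as strong as Lemma 1 is unavoidable. Let $f$ be a continuous self-map of a nonempty compact convex set $X\subset\mathbb R^d$. Take $Y$ to be a point, $K\equiv X$, $\gamma=0$, and $\phi(x,y,z)=\langle x-f(x),x-z\rangle$. Setting $z=f(x^*)$ in (1) gives Brouwer's theorem.

REMARK 3. The proof in [12] uses the assertion [12, Lemma 2] that $\operatorname{co}G$ has an open graph whenever $G$ does. This can fail when openness is relative to a convex set. Let $Y\subset\mathbb R^3$ be the convex hull of the circle $\{(a,b,0):a^2+b^2=1\}$ and the points $(1,0,\pm1)$. Let $G$ be constant, with the relatively open value $O=\{y\in Y:y_3\neq0\}$. Then $\operatorname{co}O$ contains $(1,0,0)$. It contains no other point of the circle, since those are extreme points of $Y$ outside $O$. Thus $\operatorname{co}O$ is not open in $Y$. The proof above needs no such assertion.

The lower semi-continuity of $K$ served only to make $N$ closed, and the norm served only to supply the convex open set $B$. The same argument therefore proves a quasi-concave version of Aubin's theorem.

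PROPOSITION 1. *Let $X$ and $Y$ be nonempty compact convex sets in two locally convex Hausdorff spaces. Suppose that*

(i) *$K\colon X\to2^X$ and $F\colon X\to2^Y$ are u.s.c., with nonempty closed convex values;*

(ii) *$\phi$ is l.s.c. in $(x,y)$ for each $z$, and $\gamma$-diagonally quasi-concave in $z$;*

(iii) *the set $N=\{(x,y):\sup_{z\in K(x)}\phi(x,y,z)\leqslant\gamma\}$ is closed.*

*Then problem* (1) *has a solution.*

PROOF. Repeat the proof of Theorem 1 from its second paragraph. Let $w$ be the given topology, and let $B\subset V$ be a product of two convex open neighborhoods of the origin. □

Given (ii), condition (iii) holds if $K$ has open lower sections, because the complement of $N$ is then the union over $z$ of the open sets $\{(x,y):z\in K(x),\ \phi(x,y,z)>\gamma\}$. For convex-valued $F$ this proves [12, Theorem 2], without metrizability.

For contractible values we keep the finite closed cover and use Lemma 2. The next statement is [12, Proposition 1], and it reduces to [12, Theorem 2] when $K$ has closed values. Finite closed covers are put to a similar use in Reny's work on discontinuous games [10].

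THEOREM 2. *Let $X$ and $Y$ be nonempty compact convex metrizable sets in two locally convex Hausdorff spaces. Suppose that*

(i) *$K\colon X\to2^X$ has nonempty convex values and open lower sections, and $\bar K\colon x\mapsto\overline{K(x)}$ is u.s.c.;*

(ii) *$F\colon X\to2^Y$ is u.s.c., with nonempty closed contractible values;*

(iii) *$\phi$ is l.s.c. in $(x,y)$ for each $z$, and $\gamma$-diagonally quasi-concave in $z$.*

*Then some $x^*\in\bar K(x^*)$ and $y^*\in F(x^*)$ satisfy $\sup_{z\in K(x^*)}\phi(x^*,y^*,z)\leqslant\gamma$.*

PROOF. Let $Z=X\times Y$ and write $s=(x,y)$. Being u.s.c. with closed values in compact Hausdorff spaces, $\bar K$ and $F$ have closed graphs. Hence $S=\{s:s\in\bar K(x)\times F(x)\}$ is compact.

Suppose that the conclusion fails. Then each $s\in S$ admits $z\in K(x)$ with $\phi(s,z)>\gamma$, and for this $z$ both conditions persist near $s$. So there are open sets $U_1,\dots,U_n$ covering $S$ and points $z_1,\dots,z_n$ such that

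$$z_j\in K(x)\quad\text{and}\quad\phi(s,z_j)>\gamma\qquad\text{for all }s\in\bar U_j. \tag{5}$$

Let $C=Z\setminus\bigcup_jU_j$ and define

$$H(s)=\begin{cases}\bar K(x)&\text{if }s\in C,\\ \operatorname{co}\{z_j:s\in\bar U_j\}&\text{otherwise.}\end{cases}$$

The values of $H$ are nonempty and convex. By (5), $\operatorname{co}\{z_j:s\in\bar U_j\}\subset K(x)$ for every $s$. Hence $H(s)\subset\bar K(x)$, and the graph of $H$ is the union of the finitely many closed sets

$$\{(s,z):s\in C,\ z\in\bar K(x)\}\quad\text{and}\quad\Big(\bigcap_{j\in J}\bar U_j\Big)\times\operatorname{co}\{z_j:j\in J\},$$

where $J$ runs over the nonempty subsets of $\{1,\dots,n\}$.

Thus $s\mapsto H(s)\times F(x)$ has a closed graph and nonempty contractible values. By Lemma 2 it has a fixed point $s$. This point lies in $S$, hence outside $C$, so $x\in\operatorname{co}\{z_j:s\in\bar U_j\}$. Now (5) contradicts (2). □

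**4. Existence results for the GQVLIP.** Let $E$ be a Banach space with dual $E'$, and let $\theta\colon X\times Y\to E$ and $\pi\colon X\times X\to E'$ be functions. The *generalized quasi-variational-like inequality problem* (GQVLIP) of Yao [16] asks for $x^*\in K(x^*)$ and $y^*\in F(x^*)$ with

$$\langle\theta(x^*,y^*),\pi(z,x^*)\rangle\geqslant0\qquad\text{for all }z\in K(x^*).$$

COROLLARY 1. *Put $\gamma=0$ and $\phi(x,y,z)=-\langle\theta(x,y),\pi(z,x)\rangle$. The GQVLIP has a solution if the hypotheses of Theorem 1 hold. It also has a solution if the hypotheses of Theorem 2 hold and $K$ has closed values.*

PROOF. For this $\phi$ and $\gamma$, the GQVLIP is problem (1). □

This contains [12, Theorems 4 and 5]. The noncompact variants [12, Theorems 3 and 6] are not considered here.
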